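# THE COST OF UNKNOWN MOMENTS IN CONSTRAINED MINIMAX ESTIMATION OF BOUNDED NORMAL MEANS

Claude

*Autonomous unpublished manuscript*

We consider the estimation of $n$ normal means, with unit variances, under total squared error. A statistician who is told the first $K$ moments of the means can use the corresponding constrained minimax rule. The James–Stein estimator shows that for $K=2$ the cost of not being told is bounded.

We determine this cost asymptotically when the means lie in a known bounded interval. For each $\epsilon>0$, a single estimator exceeds the constrained minimax risk by at most $(\frac12+\epsilon)\min(K,\log n/\log\log n)^2+C$, simultaneously for all $K$. Here $C$ depends only on $\epsilon$ and the interval. The constant $\frac12$ cannot be lowered, even by an estimator designed for one value of $K$. If the means are unrestricted, the cost is bounded in $n$ if and only if $K\le3$.

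The proof rests on a dichotomy for pairs of least favorable priors, and it does not require their form to be known.

## 1. Introduction

Let $X_i\sim N(\theta_i,1)$, $i=1,\dots,n$, be independent, and let $G_\theta$ be the empirical distribution of the means. Fix $M>0$, put $I=[-M,M]$, and let $\mathcal P$ be the set of distributions on $I$. For a rule $\delta$ based on one observation and a prior $\tau$, write

$$R(\theta,\delta)=E_\theta(\delta(X)-\theta)^2,\qquad r(\tau,\delta)=\int R(\theta,\delta)\,d\tau,\qquad r(\tau)=\inf_\delta r(\tau,\delta).$$

Let $m_j$ denote the $j$th moment, and define

$$\rho_K(G)=\sup\{r(\tau):\ \tau\in\mathcal P,\ m_j(\tau)=m_j(G)\text{ for } j\le K\}.$$

By the minimax theorem, this is the smallest risk that a rule can guarantee from knowledge of $K$ moments. Applying that rule to every coordinate gives total risk at most $n\rho_K(G_\theta)$. Let $\rho_K^*\ge\rho_K$ be the same supremum over all priors on the line. Both quantities are concave in $G$ and nonincreasing in $K$, and on $\mathcal P$ both equal $r(G)$ when $K=\infty$.

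We ask how closely this guarantee can be met when the moments are unknown. The cost of not knowing them is

$$\mathcal C(n,K)=\inf_{\hat\theta}\ \sup_{\theta\in I^n}\big\{E\|\hat\theta-\theta\|^2-n\rho_K(G_\theta)\big\}.$$

Throughout, $n\ge16$ and $\kappa_n=\log n/\log\log n$. Theorems 1 and 2 show that $\mathcal C(n,K)$ is bounded in $n$ for each finite $K$, and that for fixed $M$

$$\mathcal C(n,K)=\big(\tfrac12+o(1)\big)\min(K,\kappa_n)^2\qquad\text{as }\min(n,K)\to\infty. \tag{1.1}$$

The same holds with $\rho_K^*$ in place of $\rho_K$. The estimator in the upper bound does not depend on $K$. Theorem 3 shows what happens without a bound on the means.

## 2. Background

Let $\phi$ be the standard normal density and $H_j$ the monic Hermite polynomials. For $\tau\in\mathcal P$ put

$$h_\tau=\phi*\tau,\qquad \ell_\tau=h_\tau/\phi=\sum_j m_j(\tau)H_j/j!.$$

The Bayes rule is $\delta_\tau=\ell_\tau'/\ell_\tau$. It satisfies $|\delta_\tau|\le M$ and $0\le\delta_\tau'\le M^2$, and

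$$r(G,\delta)=r(G)+\int(\delta-\delta_G)^2h_G. \tag{2.1}$$

If two smooth rules have difference $\Delta=\delta_2-\delta_1$ and average $\bar\delta$, the identity of Stein (1981) gives

$$R(\theta,\delta_2)-R(\theta,\delta_1)=2E_\theta\big[\Delta'(X)+(\bar\delta(X)-X)\Delta(X)\big]. \tag{2.2}$$

Feldman (1991) proved that under upper bounds on even moments the least favorable prior is either normal or discrete. Following Efron and Morris (1973), he interpreted the estimator of James and Stein (1961) as the empirical form of the minimax rule in the normal case. In the discrete case there is in general no formula for the rule into which estimated moments could be substituted. We know of no earlier analogue of the James–Stein bound there.

The case $K=\infty$ is the compound decision problem of Robbins (1951). Jiang and Zhang (2009) bounded its cost by a power of $\log n$, and Polyanskiy and Wu (2021) proved a lower bound of order $\kappa_n^2$. For means drawn independently from a prior on $I$, Chen and Wu (2026) and Kang, Polyanskiy and Teh (2026) proved upper bounds of that order. These upper bounds grow with $n$, so they do not give a bounded cost for any finite $K$. Zhang and Volgushev (2026) obtained a parametric rate for the nonparametric maximum likelihood rule when the true prior is finitely discrete. Polynomial rules computed from moments were studied by Alghamdi and Calmon (2024). The risk of a polynomial rule of degree $k\ge1$ depends on only $2k$ moments, so it is at least $\rho_{2k}$.

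Several of our tools are borrowed. The matrix argument in Lemma 1(a) is that of Chen and Wu (2026), whose bound $(2M+1)\sqrt{L+1}$ we sharpen to $(1+o(1))\sqrt L$. For inequalities of this kind in general, see Lubinsky (2007). Sign changes and Gauss quadrature are classical in moment problems [Karlin and Studden (1966)], and Wu and Yang (2020) use quadrature and interpolation for normal mixtures. The estimator uses score matching [Hyvärinen (2005)], medians of independent estimates, and a criterion in the spirit of Mallows (1973). The lower bound is a van Trees argument [Gill and Levit (1995)]. The main new ingredient is Lemma 5.

## 3. The main theorems

**THEOREM 1.** *Let $M,\epsilon>0$. There is a constant $C=C(M,\epsilon)$, and for each $n$ an estimator $\hat\theta$ depending only on $n$, $M$ and $\epsilon$, such that for all $\theta\in[-M,M]^n$ and all $K=1,2,\dots,\infty$,*

$$E\|\hat\theta-\theta\|^2\le n\rho_K(G_\theta)+\big(\tfrac12+\epsilon\big)\min(K,\kappa_n)^2+C .$$

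The estimator fits a least favorable prior to the data and corrects its Bayes rule by a series of orthogonal polynomials. The coefficient of degree $j$ costs about $j$ to estimate. Lemma 5 will show that essentially only the first $K$ coefficients need correction, which accounts for $K^2/2$.

The proof occupies Sections 3.1–3.4. We take $\epsilon\le1/10$ and obtain the constant $\frac12+O(\epsilon)$, which suffices. The letters $C,c$ denote positive constants depending only on $M$ and $\epsilon$, and "large" means larger than such a constant. We may assume that $n$ is large, since otherwise $\hat\theta=0$ will do.

### 3.1. Weighted polynomial approximation

Call a positive function $\psi$ a *factor* if $\psi'/\psi$ extends holomorphically to a strip $|\operatorname{Im}x|<1/A$ and is bounded there by $A$. Call $w=\phi\psi$ a *weight*. Cauchy's estimates give, on the real line,

$$|\psi^{(k)}|\le C^{k+1}k!\,\psi,\qquad |(\psi'/\psi)^{(k)}|\le C^{k+1}k!. \tag{3.1}$$

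The Laplace transform $\psi$ of a positive measure on $[-a,a]$ is a factor, because $\operatorname{Re}\psi(x+iy)\ge\psi(x)\cos ay$ for $|ay|\le1$. In particular $\ell_\tau$ is a factor. Products, quotients and square roots of factors are factors. Constants in this subsection may also depend on $A$, which in every application is bounded in terms of $M$.

Let $\|\cdot\|_w$ be the norm of $L_2(w)$, let $\Pi_j$ be the polynomials of degree at most $j$, and let $\mathcal E_j(f)$ be the distance from $f$ to $\Pi_j$ in $L_2(w)$. Write $\Lambda_L=\sqrt L+C\log(L+2)$. Every function that we differentiate is smooth, with derivatives of at most exponential growth, so integration by parts produces no boundary terms.

**LEMMA 1.** *Let $w$ be a weight.*

(a) $\|p'\|_w\le\Lambda_L\|p\|_w$ *for $p\in\Pi_L$.*

(b) $\mathcal E_j(f)\le(\sqrt j-C\log j)^{-1}\mathcal E_{j-1}(f')$ *for large $j$.*

(c) $\big|\,\|f'-xf\|_w-\|f'\|_w\big|\le C\|f\|_w$.

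(d) *If $\psi$ is a factor and $\int U\phi=0$, then $\|U\|_w+\|U'\|_w\le C\|U'-U\psi'/\psi\|_w$.*

PROOF. Write $w'/w=-x+\gamma$, where $|\gamma|\le A$. The adjoint of differentiation is $\partial^*f=-f'+(x-\gamma)f$. We have $\|\partial^*f\|_w^2=\|f'\|_w^2+\int(1-\gamma')f^2w$, which gives (c).

Let $p_j$ be the orthonormal polynomials of $w$, with positive leading coefficients. They form a basis of $L_2(w)$. Put $\alpha_j=\langle xp_{j-1},p_j\rangle$ and $\gamma_{ik}=\langle\gamma p_i,p_k\rangle$. The number $\langle\partial^*p_i,p_k\rangle=\langle p_i,p_k'\rangle$ vanishes for $k\le i$, and for $k>i$ it equals $\alpha_k1_{\{k=i+1\}}-\gamma_{ik}$. Hence, if $f$ has coefficients $f_k$,

$$\langle f',p_i\rangle=\alpha_{i+1}f_{i+1}-\sum_{k>i}\gamma_{ik}f_k. \tag{3.2}$$

Comparing leading coefficients gives $\langle p_j',p_{j-1}\rangle=j/\alpha_j$. Thus $|\alpha_j-j/\alpha_j|\le A$, and so $|\alpha_j-\sqrt j|\le A$.

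The matrix $(\gamma_{ik})$ has norm at most $A$. By repeated bisection, the strict upper triangle of an $N\times N$ diagonal block is a sum of $\lceil\log_2N\rceil$ matrices, each a direct sum of submatrices. Its norm is therefore at most $A\lceil\log_2N\rceil$. With (3.2) this proves (a).

For (b), divide (3.2) by $\alpha_{i+1}$ and take $\ell_2$ norms over $i\ge j$. The rows $2^tj\le i<2^{t+1}j$ of $(\gamma_{ik}1_{\{k>i\}}/\alpha_{i+1})$ consist of a triangle and a rectangle, and have norm at most $C\log(2^tj)/\sqrt{2^tj}$. Summing over $t\ge0$ gives

$$\mathcal E_j(f)\le(\sqrt j-A)^{-1}\mathcal E_{j-1}(f')+Cj^{-1/2}(\log j)\,\mathcal E_j(f),$$

and (b) follows.

For (d), normalize $\psi(0)=w(0)=1$ and write $U=\psi\,(U(0)+Y)$ with $Y(0)=0$. The weight $\tilde w=\psi^2w$ satisfies $\int_x^\infty\tilde w\le C\tilde w(x)$ for $x\ge0$, and similarly on the left. Integration by parts gives $\int Y^2\tilde w\le C\int|YY'|\tilde w$, so

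$$\|\psi Y\|_w\le C\|\psi Y'\|_w=C\|U'-U\psi'/\psi\|_w.$$

The condition $\int U\phi=0$ gives $|U(0)|\le C\|\psi Y\|_w$. This bounds $\|U\|_w$, and then $\|U'\|_w$. □

Consider the condition

$$\|f^{(q)}\|_w\le B(\Lambda_L+Cq)^q,\qquad q=0,1,2,\dots. \tag{3.3}$$

We say that $f$ has *order* $L\ge1$ if (3.3) holds for every weight with $B=C\|f\|_w$, the constants being independent of $f$ and $L$. Elements of $\Pi_L$ have order $L$. By (3.1) and Leibniz's rule, multiplication by a factor preserves the order.

**LEMMA 2.** (a) *If (3.3) holds, $L$ is large and $j\ge(1+\epsilon/2)L$, then $\mathcal E_j(f)+\mathcal E_j(f')\le Be^{-c\sqrt j}$.*

(b) *If $f$ has order $L$ and $|t|\le C$, then $\int f^2e^{tx}w\le e^{C\sqrt L}\|f\|_w^2$. Hence the norms of $f$ for two weights that agree at $0$ differ by a factor of at most $e^{C\sqrt L}$.*

(c) *Let $L$ be large and suppose that $|\nu_j|\le(1+2M)^j\max_{l\le L}|\nu_l|$ for all $j$. Let $U=\sum\nu_jH_j/j!$, and let $p$ be its partial sum of degree $L'\ge(1+\epsilon/2)L$. Then for every weight and every $q\ge0$,*

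$$\|(U-p)^{(q)}\|_w\le e^{-L}\sqrt{q!}\,\|U\|_w.$$

PROOF. (a) Apply Lemma 1(b) $q=\lfloor c\sqrt j\rfloor$ times. For small $c$, the ratio $(\Lambda_L+C(q+1))/(\sqrt{j-q}-C\log j)$ is at most a constant smaller than 1.

(b) Let $F(t)=\int f^2e^{tx}w$. Integration by parts gives $F'(t)=\int(2ff'+(\gamma+t)f^2)e^{tx}w$. Since $e^{tx}w$ is a weight, $|F'|\le C\sqrt L\,F$.

(c) Normalize $w(0)=\phi(0)$. By (b), $\|H_j\|_w\le C^{j+1}\sqrt{j!}$, and the same holds for the weight $\phi^2/w$. Thus $|\nu_l|=|\int UH_l\phi|\le C^L\sqrt{L!}\,\|U\|_w$ for $l\le L$. Also $H_j^{(q)}/j!=H_{j-q}/(j-q)!$ and $j!\le2^jq!(j-q)!$ for $q\le j$. Therefore

$$\|(U-p)^{(q)}\|_w\le\sqrt{q!}\,\|U\|_w\sum_{j>L'}C^j\sqrt{L!/j!}.$$

Since $L!/j!\le L^{-(j-L)}\le L^{-cj}$, the sum is at most $e^{-L}$. □

Call $\tau,\sigma\in\mathcal P$ *$T$-close* if $|\log(h_\tau/h_\sigma)|\le e^{-T}$ on $[-T,T]$. The derivative of this logarithm is bounded by $2M$, so on the whole line

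$$\chi^{-1}\le h_\tau/h_\sigma\le\chi,\qquad \chi(x)=1+6e^{-T}\cosh\big((2M+1)x\big). \tag{3.4}$$

The function $\chi$ is a factor, uniformly in $T$. By Lemma 2(b), every $f$ of order $L$ satisfies

$$\|(\chi-1)f\|_w\le e^{-T+C\sqrt L}\|f\|_w. \tag{3.5}$$

### 3.2. Pairs of least favorable priors

Let $\mathcal F_K$ be the set of pairs $a=(\tau_a,P_a)$, with $\tau_a\in\mathcal P$, of either of the following kinds. We write $h_a,\ell_a,\delta_a$ for the functions attached to $\tau_a$.

1. $P_a\in\Pi_K$, and $R(\cdot,\delta_a)\le P_a$ on $I$ with equality $\tau_a$-almost everywhere.
2. $\tau_a$ has at most $K/2$ atoms, and $P_a=R(\cdot,\delta_a)$.

The sets $\mathcal F_K$ increase with $K$.

**LEMMA 3.** *For every $G\in\mathcal P$ and finite $K$ there is $a\in\mathcal F_K$ with $\int P_a\,dG\le\rho_K(G)+1/n$. If $K\ge(1+\epsilon)\kappa_n$ and $n$ is large, $\rho_K(G)$ may be replaced by $r(G)$.*

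PROOF. The function $r$ is concave and weakly continuous on the compact set $\mathcal P$. By the minimax theorem,

$$\rho_K(G)=\inf_{P\in\Pi_K}\max_{\tau\in\mathcal P}\Big\{r(\tau)+\int P\,d(G-\tau)\Big\}.$$

Choose $P$ within $1/n$ of the infimum. Add a constant to it so that $\max_\tau\{r(\tau)-\int P\,d\tau\}=0$, and let $\tau_a$ attain this maximum. Differentiating in the direction of a point mass gives $R(\theta,\delta_a)\le P(\theta)$ on $I$. The two sides have the same $\tau_a$-integral, so $(\tau_a,P)$ is of the first kind.

For the second assertion, let $\tau_a$ be the Gauss quadrature of $G$ with at most $K/2$ atoms. It matches at least $K-2$ moments. With $U=\ell_a-\ell_G$ we have $\delta_a-\delta_G=(U'-\delta_GU)/\ell_a$. The Hermite bounds in the proof of Lemma 2(c) give $\|\delta_a-\delta_G\|_{h_G}^2\le C^K/K!\le1/n$. Now use (2.1). □

**LEMMA 4.** *Let $\nu$ be a signed measure on $I$ with moments $\nu_j$. Suppose that $Q\nu$ has one sign, where $Q$ is a monic polynomial of degree at most $L$ with all its roots in $I$. Then $|\nu_j|\le(1+2M)^j\mu$ for all $j$, where $\mu=\max_{l\le L}|\nu_l|$.*

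PROOF. Let $t_1,\dots,t_k$ be the roots, let $Q_l=\prod_{i\le l}(\theta-t_i)$, and take $j>L$. Newton's interpolation formula gives

$$\theta^j=\sum_{l<k}c_lQ_l(\theta)+c_k(\theta)Q(\theta),\qquad |c_l|\le\binom jlM^{j-l}\ \text{ on } I\quad(l\le k).$$

We have $|\int Q_l\,d\nu|\le(1+M)^l\mu$ for $l\le k$, and $\int|Q|\,d|\nu|=|\int Q\,d\nu|$. Integrate and apply the binomial theorem. □

The next lemma is the dichotomy. Either two priors in $\mathcal F_K$ cross few times, or their risk functions differ by nearly a polynomial of degree $K$. In both cases a correction of order about $K$ gives one rule nearly the guarantee of the other. It is essential that the error in (3.6) is quadratic in $(f,g)$, because a linear error would contribute a multiple of $\sqrt n$ to the total risk.

**LEMMA 5.** *Let $K$ be large, $d=\lceil\epsilon K\rceil$, $a,b\in\mathcal F_K$ and $v=h_a+h_b$. Then $\delta_b-\delta_a=f+g$, where $f$ has order $K+3d$, $\|g\|_v\le e^{-c\sqrt K}\|f\|_v$, and*

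$$R(\theta,\delta_b-f)\le P_a(\theta)-E_\theta[f(X)g(X)]-\int fg\,h_b,\qquad\theta\in I. \tag{3.6}$$

PROOF. Put $L=K+2d$ and $\Delta=\delta_b-\delta_a$. If both pairs are of the first kind, define the entire function

$$D(\theta)=\{P_b(\theta)-R(\theta,\delta_b)\}-\{P_a(\theta)-R(\theta,\delta_a)\}.$$

It satisfies

$$D\ge0\quad\tau_a\text{-a.e.},\qquad D\le0\quad\tau_b\text{-a.e.} \tag{3.7}$$

*Case 1: one pair is of the second kind, or $D$ has at most $L$ zeros in $I$, counted with multiplicity.* In the former case let $Q$ have double roots at the atoms of that pair. In the latter let $Q$ have the same zeros as $D$ in $I$, and use (3.7). Either way $Q\cdot(\tau_b-\tau_a)$ has one sign. Lemmas 4, 2(c) and 1(a) show that $U=\ell_b-\ell_a$ satisfies

$$\|U^{(q)}\|_w+\|U^{(q+1)}\|_w\le C(\Lambda_{K+3d}+Cq)^q\big(\|U\|_w+\|U'\|_w\big).$$

By Lemma 1(d), (3.1) and Leibniz's rule, $U'-\delta_aU$ has order $K+3d$. So does $\Delta=(U'-\delta_aU)/\ell_b$. Take $f=\Delta$ and $g=0$.

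*Case 2: both pairs are of the first kind and $D$ has more than $L$ zeros in $I$.* This includes $D\equiv0$. Put

$$\bar\delta=\tfrac12(\delta_a+\delta_b),\qquad w_0=\sqrt{h_ah_b},\qquad \mathcal Lf=f'+(\bar\delta-x)f=(fw_0)'/w_0 .$$

Convolution with $\phi$ is a bijection of $\Pi_K$. We may therefore write $P_b-P_a=c_0+2E_\theta p(X)$, where $c_0$ is a real number, $p\in\Pi_K$ and $\int pw_0=0$. Define

$$f(x)=\frac1{w_0(x)}\int_{-\infty}^xp\,w_0,\qquad g=\Delta-f.$$

Then $\mathcal Lf=p$, and $f$ and its derivatives have polynomial growth.

*The order of $f$.* For any weight, $\mathcal L+\partial^*$ is multiplication by a bounded function. Hence $\|p\|_w^2=\langle\mathcal Lf,p\rangle\le(\Lambda_K+C)\|f\|_w\|p\|_w$. Differentiate $\mathcal Lf=p$ $q$ times and use (3.1) and Lemma 1(a), (c). The numbers $a_q=\|f^{(q)}\|_w$ then satisfy, with $B=C\|f\|_w$,

$$a_0\le B,\qquad a_{q+1}\le B(\Lambda_K+Cq)^{q+1}+C\sum_{k=0}^q(Cq)^ka_{q-k}. \tag{3.8}$$

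Given $q_0\ge1$, put $\lambda=\Lambda_K+C'q_0$ with $C'$ large. Induction in (3.8) gives $a_q\le2B\lambda^q$ for $q\le q_0$. Thus $f$ has order $K$.

*Consequences of the zeros.* By (2.2) and integration by parts,

$$D(z)=\int(c_0-2\mathcal Lg)\,\phi(x-z)\,dx=c_0-2\int(\bar\delta(x)-z)g(x)\phi(x-z)\,dx. \tag{3.9}$$

So $|D(z)|\le Ce^{C|z|^2}\omega$ for complex $z$, where $\omega=|c_0|+\|g\|_v$. Divide $D$ by the monic polynomial formed from $L$ of its zeros in $I$, and apply the maximum principle on $|z|\le\sqrt L$. This gives $|D(z)|\le C^LL^{-L/2}\omega$ for $|z|\le1$. By Cauchy's estimate,

$$|D^{(j)}(0)|/\sqrt{j!}\le C^LL^{-(L-j)/2}\omega\le e^{-K}\omega,\qquad j\le K+d+1.$$

Taking $j=0$ and using (3.9) shows that $\omega\le C\|g\|_v$. Since $D^{(j)}(0)=\int(c_0-2\mathcal Lg)H_j\phi$, every $u\in\Pi_{K+d+1}$ with $\int u\phi=0$ satisfies

$$\Big|\int g\,(u'-\bar\delta u)\phi\Big|=\Big|\int(\mathcal Lg)u\phi\Big|\le C\sqrt K e^{-K}\|g\|_v\|u\|_\phi. \tag{3.10}$$

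Let $w_1=\phi^2/v$, and let $U$ solve $U'-\bar\delta U=fv/\phi$ with $\int U\phi=0$. The right side has order $K$, and its norm in $L_2(w_1)$ is $\|f\|_v$. By Lemma 1(d) and differentiation of the equation, the numbers $\|U^{(q)}\|_{w_1}$ satisfy (3.8) with $B=C\|f\|_v$. Lemmas 2(a) and 1(d) therefore supply $u\in\Pi_{K+d+1}$ with $\int u\phi=0$ and

$$\|U-u\|_{w_1}+\|U'-u'\|_{w_1}\le e^{-c\sqrt K}\|f\|_v.$$

Lemma 2(b) gives $\|u\|_\phi\le e^{C\sqrt K}\|f\|_v$. By (3.10) and the Cauchy–Schwarz inequality,

$$\Big|\int fg\,v\Big|=\Big|\int g\,(U'-\bar\delta U)\phi\Big|\le e^{-c\sqrt K}\|f\|_v\|g\|_v. \tag{3.11}$$

*Consequences of the signs.* Integration by parts gives $2\int(\mathcal Lg)h_a=\int g\Delta h_a$ and $2\int(\mathcal Lg)h_b=-\int g\Delta h_b$. By (3.7) and (3.9),

$$\int g\Delta\,h_a\le c_0\le-\int g\Delta\,h_b.$$

Thus $\int g(f+g)v\le0$, and (3.11) gives the bound on $\|g\|_v$. Also $c_0\le-\int fgh_b$. Finally, by (2.2),

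$$R(\theta,\delta_b-f)=R(\theta,\delta_b)-E_\theta[2\mathcal Lf+fg]\le P_a(\theta)+c_0-E_\theta[fg],$$

which proves (3.6). □

### 3.3. The estimator

Choose a large integer $K_0$ and define levels by

$$K_{l+1}=\lceil(1+\epsilon)K_l\rceil,\qquad J_l=K_l+4\lceil\epsilon K_l\rceil,\qquad V_l=(1+\epsilon)^2(1+5\epsilon)^2\frac{K_l^2}{2n}.$$

Stop at the first level $l_*$ with $K_{l_*}\ge(1+\epsilon)\kappa_n$. Note that $\sum_{m\le l}V_m\le V_l/\epsilon$. Put $T=\frac1{20}\sqrt{\log n}$, so that $\sqrt{J_{l_*}}=o(T)$.

Split the indices at random into $\lceil20/\epsilon\rceil$ groups whose sizes differ by at most 1. Each group in turn is the *target*. Its means are estimated by $\hat\delta(X_i)$, where $\hat\delta$ is built from the other groups in four steps. Minimizations over priors are carried out to within $1/n$ on countable weakly dense subsets, which ensures measurability.

*Step 1 (one group).* Choose $\bar G\in\mathcal P$ to minimize the Kolmogorov distance between the law with density $h_{\bar G}$ and the empirical law of the observations. Put $\bar h=\chi h_{\bar G}$, and let $e_0,e_1,\dots$ be its orthonormal polynomials. Let $\mathcal A_l$ consist of the $a\in\mathcal F_{K_l}$ for which $\tau_a$ is $T$-close to $\bar G$. These sets increase with $l$. Discard the levels at which they are empty, and use $\hat\delta=\delta_{\bar G}$ if none remain. For a set $S$ of indices define

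$$\hat\beta_j^S(b)=-\frac1{|S|}\sum_{i\in S}\big[e_j'(X_i)+(\delta_b(X_i)-X_i)e_j(X_i)\big].$$

*Step 2 (one group $S$).* For each $l$, choose $b_l\in\mathcal A_l$ to minimize $\sum_{j\le J_l}\hat\beta_j^S(b)^2$.

*Step 3 (five disjoint pairs of groups $S,S'$).* Let $\hat y_l$ be the median of the five values of $\sum_{j\le J_l}\hat\beta_j^S(b_l)\hat\beta_j^{S'}(b_l)$. For $l<l_*$, define $\hat t_l$ in the same way, summing over $J_l<j\le J_{l+1}$. Let $\hat l$ minimize

$$(1+\epsilon)V_l+K_l^{-3}\hat y_l-\sum_{m<l}\hat t_m. \tag{3.12}$$

*Step 4 (the union $S$ of the remaining groups).* With $b=b_{\hat l}$, form

$$\tilde\delta=\delta_b+\sum_j\lambda_j\hat\beta_j^S(b)e_j,\qquad \lambda_j=\begin{cases}1,&j\le J_{\hat l},\\ j^{-3},&j>J_{\hat l}.\end{cases}$$

The series is taken in $L_2(\bar h)$, and is replaced by 0 if it diverges. For $|x|\le2T$, let $\hat\delta(x)$ be the point of $I\cap[\delta_{\bar G}(x)-n^{-1/10},\delta_{\bar G}(x)+n^{-1/10}]$ nearest to $\tilde\delta(x)$. For $|x|>2T$, let it be the nearest point of $I$.

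Averaging over all splits removes the randomization and does not increase the risk.

### 3.4. Proof of Theorem 1

Let $G$ be the empirical distribution of the means in the target group. Let $W$ be the largest $L_1$ distance between the empirical distribution functions of the means in two groups, and put $\Omega=1+nW^2$. The inequality of Hoeffding (1963) for sampling without replacement, with Jensen's inequality, gives $E\Omega^6\le C$.

**Localization.** Outside an event of probability at most $C/n$, we have $W\le n^{-1/3}$, and the empirical distribution function in Step 1 is uniformly within $n^{-1/3}$ of its mean. The exceptional event contributes at most $C$ to the total risk, because $|\hat\delta|\le M$. Until the last paragraph of the proof we condition on the split and on Step 1, outside that event.

The distribution functions of $h_G$ and $h_{\bar G}$ differ by at most $Cn^{-1/3}$, and their third derivatives are bounded. By the Landau–Kolmogorov inequality, $|h_G-h_{\bar G}|+|h_G'-h_{\bar G}'|\le Cn^{-1/9}$. Both densities are at least $n^{-1/200-o(1)}$ on $[-2T,2T]$. On that interval, therefore,

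$$|\delta_G-\delta_{\bar G}|\le n^{-1/10},\qquad|\log(h_G/h_{\bar G})|\le n^{-1/10}.$$

The same holds for every group, so all their distributions are $T$-close to $\bar G$. By (2.1), the truncation in Step 4 gives

$$r(G,\hat\delta)\le\min\{r(G,\tilde\delta),\ r(G)+n^{-1/300}\}. \tag{3.13}$$

The second of these bounds also holds for the default rule $\delta_{\bar G}$.

Given $K$, let $i$ be the first of the original levels with $K_i\ge K$, or $l_*$ if there is none. Lemma 3 supplies $a\in\mathcal F_{K_i}$ with

$$\varrho:=\int P_a\,dG\le\rho_K(G)+1/n.$$

Our goal is

$$E\,r(G,\hat\delta)\le\varrho+(1+2\epsilon)V_i+C\Omega^6/n. \tag{3.14}$$

By (3.13) we may assume $\varrho\le r(G)+n^{-1/300}$. Then $\|\delta_a-\delta_G\|_{h_G}^2\le n^{-1/300}$. Since $h_G\ge n^{-1/800-o(1)}$ on $[-T,T]$, the function $\log(h_a/h_G)$ has oscillation at most $n^{-1/1000}$ there. Both densities give that interval mass $1-O(n^{-1/1000})$, so $|\log(h_a/h_G)|\le Cn^{-1/1000}$ on it. Hence $a\in\mathcal A_i$.

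**Two deterministic inequalities.** Define

$$\beta_j(b)=\int(\delta_G-\delta_b)e_jh_G,\qquad\Gamma_l(b)=\sum_{j\le J_l}\beta_j(b)^2,\qquad\eta_l=e^{-c\sqrt{K_l}}.$$

We claim that any $a',b\in\mathcal A_l$ satisfy

$$r(G,\delta_b)-\Gamma_l(b)-\sum_{j>J_l}j^{-3}\beta_j(b)^2\le\int P_{a'}dG-\Gamma_l(a')+\eta_l\{\Gamma_l(a')+\Gamma_l(b)\} \tag{3.15}$$

and, if $l<l_*$,

$$\big|\{\Gamma_{l+1}(a')-\Gamma_l(a')\}-\{\Gamma_{l+1}(b)-\Gamma_l(b)\}\big|\le\eta_l\{\Gamma_{l+1}(a')+\Gamma_l(b)\}. \tag{3.16}$$

Write $\delta_b-\delta_{a'}=f+g$ as in Lemma 5. Let $\|\cdot\|=\|\cdot\|_{\bar h}$ and $f=\sum f_je_j$. In the next few lines the constant in $\eta_l$ may decrease. By (3.4), each of $h_G,h_{a'},h_b$ lies between $\chi^{-2}\bar h$ and $\bar h$. Hence (3.5) and Lemma 5 give, for every $u$ of order $J_{l_*}$,

$$\int|fu|(\bar h-h_G)+\int|gu|(h_G+h_b)\le2\|(\chi-1)f\|\,\|u\|+2\|g\|_v\|\chi u\|\le\eta_l\|f\|\,\|u\|. \tag{3.17}$$

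Taking $u\in\Pi_{J_{l_*}}$, and applying Lemma 2(a) to $f$, we find

$$\beta_j(a')-\beta_j(b)=f_j+\zeta_j,\qquad\sum_{j\le J_{l_*}}\zeta_j^2+\sum_{j>J_l}j^3f_j^2\le\eta_l\|f\|^2. \tag{3.18}$$

In particular $\|f\|^2\le C\{\Gamma_l(a')+\Gamma_l(b)\}$. On the block $J_l<j\le J_{l+1}$, the vectors $\beta(a')$ and $\beta(b)$ are at squared distance at most $2\eta_l\|f\|^2$. This gives (3.16).

Next integrate (3.6) against $G$, and use (2.1) and (3.17) with $u=f$. The result is

$$r(G,\delta_b)+\sum_j\{2f_j\beta_j(b)+f_j^2\}\le\int P_{a'}dG+\eta_l\|f\|^2.$$

For $j\le J_l$ the summand equals $(\beta_j(a')-\zeta_j)^2-\beta_j(b)^2$. For $j>J_l$ it is at least $-j^{-3}\beta_j(b)^2-j^3f_j^2$. Now (3.18) gives (3.15).

**Sampling errors.** Put $\xi_j^S(b)=\hat\beta_j^S(b)-\beta_j(b)$, and let $G_S$ be the empirical distribution of the means in $S$. For fixed $b$, integration by parts gives

$$E\xi_j^S(b)=\int e_j(x)\int(\theta-\delta_b(x))\phi(x-\theta)\,d(G_S-G)(\theta)\,dx.$$

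The inner integral is bounded by $CW\phi(x)e^{C|x|}$. Also $h_{G_S}\le\bar h$. Bessel's inequality and Lemma 1(a), (c) therefore give

$$\sum_j\big(E\xi_j^S(b)\big)^2\le CW^2,\qquad\operatorname{Var}\sum_{j\le J}c_j\xi_j^S(b)\le\frac{\Lambda_J^2}{|S|}\sum_{j\le J}c_j^2. \tag{3.19}$$

For the group of Step 2, put $N_l=1/n+\sup_b\sum_{j\le J_l}\xi_j^S(b)^2$. Then

$$EN_l\le CK_l^2\Omega/n. \tag{3.20}$$

Indeed, in view of (3.19), only the centered average of $\delta_b(X_i)e_j(X_i)$ needs a uniform bound. Let $Y_j(t)$ be the centered average of $e_j(X_i)1_{\{X_i>t\}}$ for $t\ge0$, and of $-e_j(X_i)1_{\{X_i<t\}}$ for $t<0$. The quantity in question is $\delta_b(0)$ times the centered average of $e_j(X_i)$, plus $\int Y_j\delta_b'$. We have $\int(\delta_b')^2\le2M^3$ and

$$E\int Y_j^2\le|S|^{-1}\int|x|e_j^2\bar h\le C\Lambda_j/n,$$

which proves (3.20).

Write $y_l=\Gamma_l(b_l)$ and $t_l=\Gamma_{l+1}(b_l)-\Gamma_l(b_l)$. The definition of $b_l$ and the triangle inequality give

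$$y_l\le2\Gamma_l(a')+18N_l\qquad\text{for every }a'\in\mathcal A_l. \tag{3.21}$$

Now condition also on Step 2, and let $Y$ be $y_l$ or $t_l$. Each of its five estimates in Step 3 has error $\langle\beta,\xi^S\rangle+\langle\beta,\xi^{S'}\rangle+\langle\xi^S,\xi^{S'}\rangle$, with inner products over the relevant range of $j$. The vectors $\xi^S,\xi^{S'}$ are independent and have dimension at most $CK_l$. By (3.19), their second moment matrices have norm at most $CK_l\Omega/n$. So the mean squared error is at most

$$\sigma^2=C\Omega^2(K_l/n)(Y+V_l).$$

The median $\hat Y$ satisfies $P(|\hat Y-Y|>x)\le10\sigma^6/x^6$. Integrating,

$$E\big(|\hat Y-Y|-\epsilon^3(Y+V_l)\big)_+\le C\Omega^6/(nK_l). \tag{3.22}$$

Let $Z$ be the sum of all the positive parts in (3.22), plus $\sum_lK_l^{-3}N_l$. Since the levels grow geometrically, $EZ\le C\Omega^6/n$.

Finally, condition on Steps 2 and 3. Since $h_G\le\bar h$ and $\lambda_j^2\le\lambda_j$, (2.1) gives

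$$r(G,\tilde\delta)\le r(G,\delta_b)-\sum_j\lambda_j\beta_j(b)^2+\sum_j\lambda_j\xi_j^S(b)^2.$$

Here $n/|S|\le1+\epsilon$ and $\sum\lambda_j\Lambda_j^2\le(1+\epsilon)J_{\hat l}^2/2+C$. By (3.19) the series in Step 4 converges almost surely, and the conditional mean of $r(G,\tilde\delta)$ is at most $\Psi_{\hat l}+C\Omega/n$, where

$$\Psi_l=r(G,\delta_{b_l})-y_l-\sum_{j>J_l}j^{-3}\beta_j(b_l)^2+V_l.$$

Thus (3.14) will follow from

$$\Psi_{\hat l}\le\varrho+(1+2\epsilon)V_i+CZ. \tag{3.23}$$

**The choice of level.** For $k\le l$ put $t_{kl}=\sum_{k\le m<l}t_m$, and define $\hat t_{kl}$ likewise. By the definition of $Z$,

$$|\hat t_{kl}-t_{kl}|\le\epsilon^3t_{kl}+\epsilon^2V_l+Z,\qquad|\hat y_l-y_l|\le\epsilon^3(y_l+V_l)+Z. \tag{3.24}$$

Sum (3.16) over the levels $k\le m<l$, with $b=b_m$, and use (3.21). For large $K_0$ this gives

$$|\Gamma_l(a')-\Gamma_k(a')-t_{kl}|\le K_k^{-4}(\Gamma_l(a')+Z),\qquad a'\in\mathcal A_k. \tag{3.25}$$

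Similarly, (3.21) and (3.24) give $K_i^{-3}\hat y_i\le\epsilon^3(\Gamma_i(a)+V_i)+CZ$. Write $l=\hat l$, and compare the values of (3.12) at $l$ and at $i$.

If $l\ge i$, this comparison and (3.24)–(3.25) give

$$(1+\epsilon)(V_l-V_i)\le(1+4\epsilon^3)\Gamma_l(a)+2\epsilon^2V_l+CZ.$$

Hence $(1-\epsilon^3)\Gamma_l(a)\ge V_l-(1+\epsilon)V_i-CZ$. On the other hand, (3.15) and (3.21) give

$$\Psi_l\le\varrho-(1-\epsilon^3)\Gamma_l(a)+V_l+Z.$$

Together these prove (3.23).

If $l<i$, put $b=b_l$ and $Y=t_{li}+K_l^{-3}y_l$. The comparison gives

$$(1-\epsilon^3)Y\le(1+\epsilon)(V_i-V_l)+2\epsilon^2V_i+\epsilon^3\Gamma_i(a)+CZ.$$

Apply (3.25) to $b$ between the levels $l$ and $i$. It gives first $\Gamma_i(b)\le2(y_l+t_{li}+Z)$, and then, since $\eta_i\le K_l^{-4}$,

$$(1+\eta_i)\Gamma_i(b)-y_l\le(1+\epsilon^3)Y+2Z.$$

By (3.15) at level $i$,

$$\Psi_l\le\varrho-(1-\eta_i)\Gamma_i(a)+(1+\epsilon^3)Y+V_l+2Z.$$

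Substituting the bound for $Y$ proves (3.23) in this case too.

**Conclusion.** Given the split, $\hat\delta$ is independent of the target observations. So the risk on a target group $S$ is $|S|\,E\,r(G_S,\hat\delta)$. Sum (3.14) over the targets and remove the conditioning. Concavity gives $\sum_S|S|\rho_K(G_S)\le n\rho_K(G_\theta)$, and

$$K_i\le\max\{K_0,\ (1+\epsilon)^2\min(K,\kappa_n)+1\}.$$

The theorem follows. □

**Remarks.** (a) If the means are drawn independently from $G\in\mathcal P$, concavity gives the same bound with $\rho_K(G)$ in place of $\rho_K(G_\theta)$.

(b) Consider any class of priors defined by upper and lower bounds on the first $2k$ moments, as in Feldman (1991). If $\theta\in I^n$ and $G_\theta$ belongs to the class, then the minimax risk of the class is at least $\rho_{2k}(G_\theta)$. The total risk of our estimator thus exceeds $n$ times that minimax risk by at most $(2+4\epsilon)k^2+C$. Neither $k$ nor the moment bounds need be known.

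(c) If $\theta\in I^n$ has at most $k$ distinct coordinates, then $\rho_{2k}(G_\theta)=r(G_\theta)$. The same estimator is then within $(2+4\epsilon)k^2+C$ of the Bayes risk $nr(G_\theta)$. Theorem 2 shows that the constant 2 is sharp.

(d) The construction uses $M$ and a search over least favorable priors. We make no claim about its computational cost, and we do not determine the exact value of $\mathcal C(n,K)$ for fixed $K$.

### 3.5. Lower bounds

**THEOREM 2.** *Let $M,\epsilon>0$. There is $C=C(M,\epsilon)$ with the following property. For every $n$, every $2\le K\le\infty$ and every estimator, some $\theta\in[-M,M]^n$ with at most $K/2$ distinct coordinates satisfies*

$$E\|\hat\theta-\theta\|^2\ge n\rho_K^*(G_\theta)+\big(\tfrac12-\epsilon\big)\min(K,\kappa_n)^2-C.$$

PROOF. We may assume that $|\hat\theta_i|\le M$, that $\epsilon\le1/10$, and that $\min(K,\kappa_n)$ is large. The symbol $o(1)$ refers to this minimum tending to infinity. Put

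$$k=\lfloor\min(K,\kappa_n)/2\rfloor,\qquad N=2k-1,\qquad L=\lfloor(1-\epsilon)N\rfloor.$$

A distribution with at most $k$ atoms is determined by its first $2k$ moments, so for it $\rho_K^*=r$.

*A family of priors.* Let $\tau_0$ be the $k$-point Gauss quadrature of the uniform law on $I$, with associated functions $h_0,\ell_0,\delta_0$. Choose $p_1,\dots,p_L\in\Pi_L$ with $\int p_j\phi=0$ such that the functions $s_j=p_j/\ell_0$ are orthonormal in $L_2(h_0)$. Let $\varsigma=L/\sqrt n$. For $t\in[-\varsigma,\varsigma]^L$ and $l\le N$, add $\sum_jt_j\int p_jH_l\phi$ to the $l$th moment of the uniform law.

These increments vanish for $l=0$ and for $l>L$. As in Lemma 2(c), they are at most $C^L\sqrt{L!/n}\le n^{-\epsilon/3}$, because $L!\le n^{1-\epsilon}$. The orthonormal Legendre polynomials on $I$ of degree at most $N$ have coefficients and suprema bounded by $C^N=n^{o(1)}$. Expanding in them shows that the perturbed moments belong to a positive polynomial density on $I$. Let $\tau_t$ be its $k$-point Gauss quadrature. It has the same first $N$ moments and depends smoothly on $t$.

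The difference of two such priors has at most $N$ sign changes, so Lemma 4 applies to it. Since $|\phi^{(j)}|\le\sqrt{j!}$, the Hermite expansion gives $|h_t-h_0|\le Cn^{-\epsilon/3}$. Hence $\tau_t$ and $\tau_0$ are $T$-close with $T=\frac12\sqrt{\epsilon\log n}$. We use (3.4) and (3.5) with this $T$, for which $T/\sqrt L\to\infty$.

Let $\sigma_j=\partial\log h_t/\partial t_j$, so that $\partial\delta_t/\partial t_j=\sigma_j'$. Applying Lemma 4 to difference quotients shows that directional derivatives of the moments of $\tau_t$ satisfy the hypothesis of Lemma 2(c). For a unit vector $v$, the partial sum of degree $N$ of $\sum v_j\,\partial\ell_t/\partial t_j$ is $\sum v_jp_j$. Also $\sum v_js_j$ has order $L$. Lemma 2(c), (3.4) and (3.5) now give, uniformly in $t$ and $v$,

$$\Big\|\sum v_j(\sigma_j-s_j)\Big\|_{\chi h_0}\le e^{-\sqrt L},\qquad\Big\|\sum v_js_j\Big\|_{\chi h_0}=1+o(1). \tag{3.26}$$

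Thus the Fisher information matrix of $h_t$ has norm at most $1+o(1)$. For the weight $h_0$ we have $\|\partial^*s_j'\|_{h_0}\le CL$, so (3.26) gives the first of the relations

$$\int\sigma_j's_j'h_0=\|s_j'\|_{h_0}^2+o(1),\qquad\|s_j'\|_{\chi h_0}^2=\|s_j'\|_{h_0}^2+o(1). \tag{3.27}$$

The second follows from (3.3) for the weight $(\chi-1)h_0$ and from Lemma 2(b).

*The information inequality.* Give $t$ the density $\prod_j\varsigma^{-1}\cos^2(\pi t_j/2\varsigma)$, and draw the means independently from $\tau_t$. Fix a coordinate and regard its estimate as $\hat\delta(X_i)$, where $\hat\delta$ depends on the other $n-1$ observations. By (2.1), its expected excess risk over $r(\tau_t)$ is $\mathcal R=E\|\hat\delta-\delta_t\|_{h_t}^2$.

Let $\Sigma$ be the gradient in $t$ of the logarithm of the joint density of $t$ and those $n-1$ observations. The matrix $E\Sigma\Sigma^{\mathsf T}$ has norm at most $(1+o(1))n+\pi^2/\varsigma^2=(1+o(1))n$. Put $\mathcal T=\sum_j\|s_j'\|_{h_0}^2$. Integration by parts in $t$ and (3.27) give

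$$E\int(\hat\delta-\delta_t)\Big(\sum_j\Sigma_js_j'\Big)h_0=\sum_jE\int\sigma_j's_j'h_0=\mathcal T+o(L).$$

Since $h_0^2/h_t\le\chi h_0$, the Cauchy–Schwarz inequality yields

$$(\mathcal T+o(L))^2\le\mathcal R\,(1+o(1))\,n\,(\mathcal T+o(L)).$$

The functions $u_j=s_j\sqrt{h_0}$ are orthonormal in $L_2(dx)$, and $s_j'\sqrt{h_0}=u_j'+\frac12xu_j-\frac12\delta_0u_j$. The quadratic form $\int(u'+\frac12xu)^2$ has eigenvalues $0,1,2,\dots$. Its sum over $L$ orthonormal functions is therefore at least $L(L-1)/2$, and

$$\sqrt{\mathcal T}\ge\sqrt{L(L-1)/2}-\tfrac12M\sqrt L.$$

Hence $n\mathcal R\ge(\frac12-o(1))L^2$ for each coordinate. Sum over the coordinates and use $E[r(G_\theta)\mid t]\le r(\tau_t)$. Some realization $\theta$ then has risk at least $nr(G_\theta)+(\frac12-o(1))L^2$, and it has at most $k$ distinct coordinates. Since $\epsilon$ is arbitrary, the theorem follows. □

Theorems 1 and 2 prove (1.1). The James–Stein bound needs no restriction on the means. Our last theorem shows that this feature is lost from the fourth moment on.

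**THEOREM 3.** *Let*

$$\mathcal C^*(n,K)=\inf_{\hat\theta}\sup_{\theta\in\mathbb R^n}\big\{E\|\hat\theta-\theta\|^2-n\rho_K^*(G_\theta)\big\}.$$

*If $K\le3$, then $\mathcal C^*(n,K)\le3$. If $K\ge4$, then $\mathcal C^*(n,K)\ge c\log n$ for all sufficiently large $n$, where $c>0$ is an absolute constant.*

PROOF. Let $v$ be the variance of $G_\theta$. The James–Stein estimator that shrinks toward the sample mean has the classical risk bound $3+nv/(1+v)$, and $\rho_1^*\ge\rho_2^*=v/(1+v)$. Also $\rho_3^*=\rho_2^*$. This is clear if $v=0$. If $v>0$, mix a normal law with an atom of mass $t/|R|^3$ at a remote point $R$, adjusting the normal component to preserve the mean and variance. The choice of $t$ and of the sign of $R$ matches any given third moment. By concavity, the Bayes risk tends to $v/(1+v)$ as $|R|\to\infty$.

Let $K\ge4$. Define $\mu$ by $\phi(3\mu/2)/\mu=1/n$, so that $\mu^2$ is of order $\log n$. Let $\tau_0$ be the point mass at 0. Let $\tau_1$ put masses $1-p$ and $p$ at $0$ and $\mu$, where $p/(1-p)=e^{-\mu^2}$. With $z=e^{\mu(x-3\mu/2)}$,

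$$h_1=(1-p)(1+z)\phi,\qquad\delta_1=\mu z/(1+z),\qquad\delta_0=0.$$

Since $\phi(3\mu/2+y)\le\phi(3\mu/2)e^{-3\mu y/2}$,

$$\int(\sqrt{h_1}-\sqrt{h_0})^2\le Cp^2+C\int\min(z,z^2)\phi\le C/n.$$

Hence the minimum of the two joint densities of $n-1$ observations has integral at least $c$. By (2.1), the excess risks of any one coordinate under the two priors add up to at least

$$c\int\delta_1^2\min(h_0,h_1)\ge c\mu^2\int_{3\mu/2}^\infty\phi\ge c\mu^2/n.$$

Under one of the priors the total excess risk is therefore at least $c\log n$. Every realization $G_\theta$ has at most two atoms, so $\rho_K^*(G_\theta)=r(G_\theta)$. We pass to a fixed $\theta$ by concavity, as in Theorem 2. □
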